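# THE TRADE-OFF BETWEEN PIECES AND SLOPES IN MAXIMAL DUAL-FEASIBLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dual solutions of the cutting stock linear program have been used to build staircase maximal dual-feasible functions. We determine how complicated a maximal function must be when a small relative loss is accepted. Consider the least $\varepsilon$ such that every dual-feasible function $f$ satisfies $g\ge(1-\varepsilon)f$ for some maximal $g$ with at most $k$ linear pieces and $r$ distinct slopes. For all $1\le r\le k$, this value is $1/\sqrt{kr}$ up to factors polylogarithmic in $k$. The worst-case relative gap to the Gilmore–Gomory bound has the same order when $r\le k^{1/3}$ and when $r=k$. For maximal staircase functions with $k$ steps, used together with the material bound, the gap is $\Theta(1/\sqrt k)$. Thus maximal staircases need order $\varepsilon^{-2}$ steps in the worst case, whereas a nearly linear number of pieces in $1/\varepsilon$ suffices when the slopes are free.

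**Keywords:** Integer programming, dual-feasible functions, maximality, cutting stock.

## 1. INTRODUCTION

A function $f:[0,1]\to[0,1]$ is *dual-feasible* (a DFF) if every finite family of numbers $x_i\in[0,1]$ satisfies
$$\sum_i x_i\le1\ \Longrightarrow\ \sum_i f(x_i)\le1 .$$
It is *maximal* (an MDFF) if no other DFF dominates it. A function $f:[0,1]\to[0,1]$ is an MDFF if and only if
$$f(0)=0,\qquad f(x)+f(1-x)=1,\qquad f(x+y)\ge f(x)+f(y)\quad(x+y\le 1)\tag{1}$$
[Alves *et al.*, 2016, Theorem 2.1]. The last condition, superadditivity, need only be checked for $x,y<1/2$ [Rietz *et al.*, 2010].

Let $E$ be a cutting stock instance with roll length $1$, distinct item sizes $x_i$ and demands $b_i$. The linear relaxation of the model of [Gilmore and Gomory, 1961] is
$$z(E)=\min\Big\{\sum_p\lambda_p:\ \sum_p a_{ip}\lambda_p\ge b_i\ \ \forall i,\ \ \lambda\ge0\Big\},$$
where the patterns $p$ are all nonnegative integer vectors with $\sum_i a_{ip}x_i\le1$. Every DFF gives a lower bound $z_f(E)=\sum_i b_if(x_i)\le z(E)$. The identity gives the *material bound*. An optimal dual solution, extended by zero outside the item sizes, is a DFF that attains $z(E)$.

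In [Rietz *et al.*, 2011], dual solutions are extended to staircase MDFFs, and the search for good parameters at low cost is left for future work. This leads to the question of how many steps a good maximal function needs, and whether staircases are the right shape.

Let $\mathcal M(k,r)$ be the set of MDFFs $g$ for which $[0,1]$ splits into at most $k$ intervals, called *pieces*, such that $g$ is affine on each piece and at most $r$ distinct slopes occur. Jumps are allowed. A single point may be a piece, and it contributes no slope. Both the identity and the staircase MDFFs with $k$ steps belong to $\mathcal M(k,1)$. Define
$$\operatorname{err}(k,r)=\inf\{\varepsilon\ge 0:\ \text{for every DFF } f \text{ some } g\in\mathcal M(k,r)\text{ satisfies } g\ge(1-\varepsilon)f\},$$
$$\operatorname{gap}(k,r)=\sup_E\ \inf_{g\in\mathcal M(k,r)}\big(1-z_g(E)/z(E)\big).$$
The first quantity measures the loss in the coefficients of valid knapsack inequalities, and the second the loss in lower bounds. Clearly $\operatorname{gap}\le\operatorname{err}$. In the following theorems, $c$ and $C$ are positive absolute constants.

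**Theorem 1:** For all integers $1\le r\le k$,
$$\frac{c}{\sqrt{kr}}\ \le\ \operatorname{err}(k,r)\ \le\ \frac{C\log^C(2k)}{\sqrt{kr}} .$$

**Theorem 2:** For all integers $1\le r\le k$,
$$\operatorname{gap}(k,r)\ \ge\ \max\Big\{\frac{c}{\sqrt{kr}+r^2},\ \frac1{24k}\Big\}.$$
Hence, if $r\le k^{1/3}$ or $r=k$, then $\operatorname{gap}(k,r)$ equals $1/\sqrt{kr}$ up to factors polylogarithmic in $k$.

**Theorem 3:** Let $k\ge6$ and $N=\lfloor\sqrt{k-2}\rfloor$. Then $\operatorname{err}(k,1)\le1/N$. For every instance $E$, either the material bound or some staircase MDFF with at most $k$ steps gives at least $(1-1/N)z(E)$. The order $1/\sqrt k$ is optimal in both statements.

Section 2 contains the constructions and Section 3 the lower bounds. Earlier results are discussed in Section 4.

## 2. MAXIMAL DUAL-FEASIBLE FUNCTIONS WITH FEW PIECES AND SLOPES

We begin with two reductions. The first is the symmetrization of [Clautiaux *et al.*, 2010]. For a superadditive $\varphi:[0,1]\to[0,1]$, put
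$$\varphi^*(x)=\begin{cases}\varphi(x),&x<1/2,\\ 1/2,&x=1/2,\\ 1-\varphi(1-x),&x>1/2.\end{cases}$$
Then $\varphi^*\ge\varphi$, so $\varphi^*$ satisfies (1) for $x,y<1/2$ and is an MDFF. If $\varphi$ has $k$ pieces and $r$ slopes, then $\varphi^*\in\mathcal M(2k+1,r)$.

Second, it suffices to achieve $g\ge(1-\varepsilon)f$ on each finite set $X\subset(0,1]$, because $\mathcal M(k,r)$ is compact under pointwise convergence. To see this, take a convergent net in $\mathcal M(k,r)$. Label each point by the number of its piece, and each piece by the number of its slope. By Tychonoff's theorem, these labels converge along a subnet. Conditions (1) and the equalities between difference quotients involve finitely many points at a time, so they pass to the limit.

### 2.1 Staircase functions

Small items are treated by the filling argument of [Fernandez de la Vega and Lueker, 1981].

***Assertion 1:*** Let $f$ be a DFF, $X\subset(0,1]$ a finite set and $N\ge2$ an integer. There are $\gamma\in[0,1]$ and a right-continuous superadditive $S:[0,1]\to\{0,1/N^2,\dots,1\}$ such that
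$$(1-\gamma)x+\gamma S(x)\ge(1-1/N)f(x)\qquad(x\in X).$$

**Proof:** Call $x\in X$ small if $x\le1/N$. Let $\rho$ be the largest ratio $f(x)/x$ of a small point, or $0$ if there is none. Put
$$d(x)=\max\{0,f(x)-\rho x\},\qquad \mu=1-\rho(1-1/N).$$
Take a multiset of points of $X$ with $d>0$ and total size $y\le1$. Filling the remaining space with copies of the best small point adds $f$-value at least $\rho(1-y-1/N)$. Since $f$ is a DFF, the multiset has $d$-value at most $\mu$. The empty multiset gives $\mu\ge0$, that is, $\rho\le N/(N-1)$.

If $\mu=0$, then $d=0$, and we take $\gamma=0$ and $S=0$. Otherwise, let $W(x)$ be the largest $d$-value of a multiset of total size at most $x$, and put $S=\lfloor N^2W/\mu\rfloor/N^2$. This function is superadditive and right-continuous. Small points have $d=0$, and the other points satisfy $1/N^2<x/N$. Hence
$$f(x)\le(\rho+\mu/N)\,x+\mu S(x)\qquad(x\in X).$$
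Since $\rho+\mu=1+\rho/N\le N/(N-1)$, the two coefficients sum to $1+(\rho+\mu)/N\le N/(N-1)$. Dividing by this sum proves the assertion. ∎

**Proof of Theorem 3:** The staircase $S^*$ has at most $N^2+2$ steps, so $g=(1-\gamma)x+\gamma S^*$ belongs to $\mathcal M(k,1)$. Compactness gives $\operatorname{err}(k,1)\le1/N$. Moreover, $z_g(E)$ is a convex combination of the material bound and $z_{S^*}(E)$. Optimality follows from the case $r=1$ of Theorem 2, proved in Section 3. ∎

### 2.2 Removing corners without losing inequalities

In Sections 2.2 and 2.3, a *polygonal* function is a continuous function $\mathbb R\to\mathbb R$ with finitely many affine pieces. A corner is convex if the slope increases there, and concave if it decreases. An interval is *$h$-flat* for $w$ if $0\le w-\alpha\le h$ on it for some affine $\alpha$.

We need an approximation with few corners on every flat interval that preserves all inequalities of the form $w(\cdot+z)\ge w+v$. We obtain it by filling valleys with segments, as in the closings of mathematical morphology [Serra, 1982], but with a depth that depends on the slope.

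Let $w$ be polygonal and $h>0$. Let $\Sigma=\{s_1<\dots<s_n\}$ consist of the slopes of the pieces of $w$ and of the chords joining two corners of its graph. Finitely many further slopes may be added. The *rank* of $s_i$ is the exponent of $2$ in $i$. Between two slopes of equal rank there is one of higher rank. Put
$$\Lambda=1+\lceil\log_2n\rceil,\qquad \eta(s)=2h+h\cdot\operatorname{rank}(s)/\Lambda .$$
An affine function $L$ of slope $s\in\Sigma$, restricted to $[a,b]$, is an *admissible segment* if
$$L(a)\le w(a),\qquad L(b)\le w(b),\qquad L\le w+\eta(s)\ \text{ on }[a,b].$$
The case $a=b$ is allowed. Let $T_hw$ be the upper envelope of all admissible segments.

***Assertion 2:*** The function $u=T_hw$ has the following properties.

1. It is polygonal and $w\le u\le w+3h$. Each concave corner of $u$ is a concave corner of $w$ at which $u=w$.
2. If $w(\cdot+z)\ge w+v$ for some $z,v\in\mathbb R$, then $u(\cdot+z)\ge u+v$. If $w$ is superadditive on $\mathbb R$, so is $u$.
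3. It has $O(\Lambda^2)$ convex corners in each interval that is $h$-flat for $w$.

In particular, if $w$ has $P$ pieces, then $u$ has $O(P\Lambda^2)$ pieces.

**Proof:** *Part 1.* The bounds are immediate. If an admissible segment exceeds $w$ at a point, shrink it to the closure of the component of $\{L>w\}$ containing that point. Its ends now lie on the graph, and it passes strictly above a corner of $w$.

For a fixed slope and a fixed corner, the domains of these segments are nested and grow with the height. The heights are bounded. So are the domains, because $w$ is affine near $\pm\infty$. By continuity, one admissible segment with ends on the graph dominates them all. Thus $u$ is the maximum of $w$ and finitely many such segments, and it is polygonal.

Where $u>w$, a segment touches $u$ from below and extends to both sides, so there is no concave corner. Where $u=w$, a concave corner of $u\ge w$ forces a concave corner of $w$.

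*Part 2.* Translation by $(z,v)$ maps admissible segments to admissible segments, which proves the first claim.

Now let $w$ be superadditive, and let $L_1,L_2$ be admissible segments attaining $u(x),u(y)$. The sum $L_1(x+t)+L_2(y-t)$ is affine in $t$. Without decreasing it, we can therefore move $t$ until one argument is an endpoint $a$ of its segment. By the first claim,
$$u(x)+u(y)\le w(a)+u(x+y-a)\le u(x+y).$$

*Part 3.* We may assume that the interval $I$ is compact. Subtracting an affine function, which only translates $\Sigma$, we may assume $0\le w\le h$ on $I$.

The chord between two consecutive concave corners of $u$ in $I$ is admissible. Since $u$ is convex between these corners, it equals the chord. Hence the convex corners of $u$ in $I$ lie in at most two subintervals on which $u$ is convex. Split these at the minimum of $u$ and at the level $h$. Up to reflection, it suffices to treat an interval $[p,q]$ on which $u$ is convex and nondecreasing, and on which either $u\le h$ throughout or $u>h$ on $(p,q]$.

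Every piece of $u$ in $[p,q]$ has an interior point covered by an admissible segment lying on the line of that piece. If $u=w$ on the piece, a one-point segment will do. Take two pieces whose slopes $s'<s''$ have equal rank. Denote their interior points by $x'<x''$, their lines by $L',L''$ and the domains of their segments by $[a',b'],[a'',b'']$. We claim that
$$L''(q)-L'(q)\ge h/\Lambda.\tag{2}$$

Choose $s\in\Sigma\cap(s',s'')$ of higher rank. Let $L$ be the supporting line of $u|_{[p,q]}$ with slope $s$. It touches $u$ between $x'$ and $x''$, and
$$L<L'\ \text{ on }(-\infty,x'],\qquad L<L''\ \text{ on }[x'',\infty).\tag{3}$$
Thus $L<w$ at $a'$ and at $b''$. If $L<w+\eta(s)$ held on $[a',b'']$, a slightly raised copy of $L$ would be admissible and would exceed $u$ somewhere. Hence some $y\in[a',b'']$ satisfies
$$L(y)-w(y)\ge\eta(s)\ge\eta(s')+h/\Lambda .$$
Since $\eta(s')=\eta(s'')$, (3) forces $x'<y<x''$. Then $u(y)\ge L(y)\ge2h$, so we are in the case $u>h$. It follows that $L'>h\ge w$ on $[x',q]$, whence $b'>q$ and $L'(y)-w(y)\le\eta(s')$. Consequently
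$$L''(q)-L'(q)\ge L(q)-L'(q)\ge L(y)-L'(y)\ge h/\Lambda,$$
which is (2).

The line of each piece takes a value in $[0,4h]$ at $q$. By (2), each of the at most $\Lambda$ ranks occurs on at most $4\Lambda+1$ pieces. ∎

Let $\mathcal F$ be the class of polygonal functions that are superadditive on $\mathbb R$, vanish at $0$, and are nonnegative and unbounded on $[0,\infty)$. Such functions are nondecreasing. The class is closed under positive linear combinations and, by Assertion 2, under $T_h$.

***Assertion 3:*** Let $H\in\mathcal F$ have $P$ pieces, and let $h>0$. There is a polygonal $\widehat H$ such that
$$|\widehat H-H|\le12h,\qquad \widehat H(x+z)\ge\widehat H(x)+H(z)\quad(x,z\in\mathbb R),$$
and $\widehat H$ has $O(\log^2(2P))$ corners in each interval that is $h$-flat for $H$.

**Proof:** Put $\widehat H=-T_{4h}(-T_hH)$. The error bound follows from part 1 of Assertion 2. The inequality $w(\cdot+z)\ge w+v$ is equivalent to $(-w)(\cdot-z)\ge-w+v$, so part 2 applies to both operations.

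An $h$-flat interval for $H$ is $4h$-flat for $-T_hH$. On it, part 3 bounds the number of convex corners of $T_{4h}(-T_hH)$. The concave corners of this function are convex corners of $T_hH$, and part 3 bounds their number as well. ∎

### 2.3 Reducing the number of slopes

The next assertion raises a superadditive function slightly. Among the small arguments, those at which almost nothing is gained lie in few flat intervals. The notation $\widetilde O$ hides an absolute constant and a fixed power of the logarithm indicated in each statement.

***Assertion 4:*** Let $F\in\mathcal F$ have $P$ pieces, let $\delta>0$, and let $r\ge1$ be an integer. There are $H,U\in\mathcal F$ with $\widetilde O(P)$ pieces and
$$F\le H\le U\le F+\widetilde O(\delta)$$
such that, for all $h>0$ and $\kappa\ge1$, the set
$$B=\{z\ge0:\ H(z)\le r\delta,\ \ U(z)-H(z)\le\kappa h\}$$
is covered by $\widetilde O(\kappa r)$ intervals that are $h$-flat for $H$. The logarithm is $\log(2Pr)$.

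**Proof:** Put $H=T_\delta F$ and $J=\{z\ge0:H(z)\le r\delta\}=[0,z_0]$. The interval $J$ splits into at most $r$ intervals on which $F$ rises by at most $\delta$. Hence $H$ has $\widetilde O(r)$ convex corners in $J$. We can therefore divide $J$ into $2^M=\widetilde O(r)$ closed intervals, called *leaves*, on each of which $H$ is concave and rises by at most $\delta$. Merge neighbours in a complete binary tree. On a node of height $t$, the function $H$ rises by at most $2^t\delta$.

The *envelope* of a node is the least concave majorant of $H$ on it. A *contact point* is a point where the envelope equals $H$. Between two contact points, the envelope is the least concave majorant of $H$ on the interval they bound. In particular, the contact points inside a leaf form an interval.

For a node of height $t\ge1$, its *bridge* is a piece of its envelope containing the common endpoint of its children. The ends of the bridge are contact points, so outside the bridge the envelope agrees with those of the children. The bridge exceeds $H$ by at most $2^t\delta$.

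Add a node of height $M+1$ whose only child is $J$. To define its bridge, let $z^*$ be the largest maximizer of $H(z)/z$ on $(0,z_0]$. Superadditivity gives $2z^*>z_0$. The bridge is the function $z\mapsto zH(z^*)/z^*$ on $[0,2z^*]$. It dominates $H$ on $J$, and its ends lie on or below the graph. It exceeds $H$ by at most $2r\delta\le2^{M+1}\delta$.

Include the slopes of all bridges in $\Sigma$. Then the bridges of height $t$ are admissible for $T_{2^t\delta}H$. Put
$$U=H+\sum_{t=1}^{M+1}2^{-t}\big(T_{2^t\delta}H-H\big).\tag{4}$$
This is a convex combination of members of $\mathcal F$. It has $\widetilde O(P)$ pieces, and $H\le U\le H+3(M+1)\delta$.

Take $z\in B$ and ascend from a leaf containing it. Let $t$ be the first height at which $z$ is not a contact point, or $t=M+1$ if it is a contact point of $J$. Let $L$ be the line of the bridge at height $t$. Let $J'$ be the node of height $t-1$ on this path, and $C'$ its envelope. The point $z$ lies in the domain of the bridge, so (4) gives
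$$H(z)=C'(z),\qquad 0\le L(z)-C'(z)\le2^t\kappa h.\tag{5}$$

The function $L-C'$ is convex and nonnegative on $J'$. The set where it is at most $2^t\kappa h$ therefore splits into $O(2^t\kappa)$ intervals on which it varies by at most $h$. Cutting also at the ends of the $2^{t-1}$ leaves preserves this bound. In each resulting interval, the points with $H=C'$ form an $h$-flat interval for $H$. These intervals cover all points of $J'$ that satisfy (5).

There are $2^{M-t+1}$ choices of $J'$ for each $t$. The total is $O((M+1)2^M\kappa)$ intervals. ∎

We now approximate $U$ by a maximum of translates of $\widehat H$. A translate can attain this maximum only at arguments in $B$, which limits the slopes. Random vertical shifts limit the number of changes of the maximizing translate. This use of random shifts is borrowed from perturbed-leader algorithms [Kalai and Vempala, 2005] and from graph decompositions [Miller *et al.*, 2013].

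***Assertion 5:*** Let $F\in\mathcal F$ have $P$ pieces, let $r\ge1$ be an integer, and let $0<\theta\le1/r$. Suppose that $0<V\le F\le4V$ on a compact interval $I$. There are $F'\in\mathcal F$, a function $G:I\to\mathbb R$ and a number $\omega=\widetilde O(\theta)$ such that:

1. $F'$ has $\widetilde O(P)$ pieces, and $F\le F'\le(1+\omega)F+\omega V$ on $[0,\infty)$;
2. $F\le G\le F'$ on $I$, and $G(x+z)\ge G(x)+F(z)$ whenever $z\ge0$ and $x,x+z\in I$;
3. $G$ has $\widetilde O(1/(r\theta^2))$ pieces and $\widetilde O(r)$ slopes.

The logarithm is $\log(2P/\theta)$.

**Proof:** Put $\delta=\theta V$, $D=r\delta\le V$ and $h=\theta D$. Take $H,U$ from Assertion 4 and $\widehat H$ from Assertion 3. Note that $\widehat H$ is nondecreasing. Split $I$ into $\widetilde O(V/D)$ consecutive *blocks*, on each of which $U$ rises by at most $D$.

*One block.* Choose a set $Y$ of at most $2/\theta$ points in the closure of the block, such that every $x$ in the block has some $y\in Y$ with $y\le x$ and $U(x)-U(y)\le h$. Define the nondecreasing, right-continuous scores
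$$\sigma_y(x)=\begin{cases}U(y)+\widehat H(x-y),&x\ge y,\\-\infty,&x<y.\end{cases}$$
Since $U$ is superadditive and $0\le H\le U$ on $[0,\infty)$,
$$U(x)-13h\le\max_y\sigma_y(x)\le U(x)+12h.\tag{6}$$
Let $\xi_y$ be independent standard Gumbel variables, and put $G_0=\max_y(\sigma_y+h\xi_y)$. An index attaining this maximum is a *winner*. By the Gumbel-max identity, $y$ wins at $x$ with probability $e^{\sigma_y(x)/h}/Z(x)$, where $Z(x)=\sum_ye^{\sigma_y(x)/h}$.

Let $x<x'$. If the shifted score of $y$ at $x$ beats all other shifted scores at $x'$, then $y$ wins at both points. By the same identity, this event has probability at least $e^{\sigma_y(x)/h}/Z(x')$. These events are disjoint, so the winners at $x$ and $x'$ differ with probability at most
$$1-Z(x)/Z(x')\le\ln Z(x')-\ln Z(x).$$
By (6), the expected number of changes of winner along any finite increasing sequence is at most $D/h+25+\ln|Y|=O(1/\theta)$. Refine the sequence to a countable dense set, and use monotone convergence and right-continuity. The block then splits into intervals, $O(1/\theta)$ in expectation, each with one winner throughout its interior.

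With probability at least $3/4$, all $|\xi_y|$ are at most $\mu=\ln(16/\theta)$. By Markov's inequality, we can fix an outcome with this property and with $O(1/\theta)$ winner intervals. Put $\kappa=26+2\mu$. Then
$$|G_0-U|\le\kappa h/2.\tag{7}$$
By Assertion 3, $G_0(x+z)\ge G_0(x)+H(z)$ for $z\ge0$ within the block.

*Pieces.* Suppose that $G_0$ rises by $v$ on the interior of a winner interval. Then $H$ rises by at most $v+24h$ on the corresponding interval of arguments $x-y$. That interval is covered by $v/h+25$ intervals that are $h$-flat for $H$, so it contributes $\widetilde O(1+v/h)$ pieces. The rises $v$ sum to at most $D+\kappa h$. Hence each block has $\widetilde O(1/\theta)$ pieces, and all blocks together have $\widetilde O(V/(D\theta))=\widetilde O(1/(r\theta^2))$.

*Slopes.* Let $y$ win at $x$, and put $z=x-y$. Then $H(z)\le U(z)\le U(x)-U(y)\le D$. By (7),
$$U(z)\le U(x)-U(y)\le\widehat H(z)+\mu h+\kappa h/2\le H(z)+\kappa h .$$
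Thus $z\in B$. The set $B$ and the function $\widehat H$ are the same for all blocks. By Assertions 3 and 4, only $\widetilde O(r)$ slopes occur in total.

*Joining the blocks.* On the $i$-th block, $i=1,2,\dots$, put $G=G_0+i\kappa h$. If $x$ and $x+z>x$ lie in different blocks, (7) gives
$$G(x+z)-G(x)\ge U(x+z)-U(x)\ge F(z).$$
Moreover, $U\le G\le U+\widetilde O(hV/D)=U+\widetilde O(\theta V)$. Since $U\ge V$ on $I$, we have $G\le(1+\omega')U$ for some $\omega'=\widetilde O(\theta)$. The function $F'=(1+\omega')U$ has the required properties. ∎

### 2.4 The upper bound of Theorem 1

***Assertion 6:*** There is an absolute $\varepsilon_0>0$ with the following property. For every DFF $f$, every $0<\varepsilon\le\varepsilon_0$ and every integer $1\le r\le1/\varepsilon$, some MDFF $g\ge(1-\varepsilon)f$ has $\widetilde O(1/(r\varepsilon^2))$ pieces and $\widetilde O(r)$ slopes. The logarithm is $\ell=\log(1/\varepsilon)$.

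**Proof:** Fix a finite set $X$, and take $\gamma,S$ from Assertion 1 with $N=\lceil2/\varepsilon\rceil$.

*A continuous starting function.* Let $Y$ be the set of left ends of the steps of $S$. For a large number $K$, put
$$F_0(x)=\max_{y\in Y}\big(S(y)-K\max\{0,y-x\}\big)\qquad(0\le x\le1).$$
Then $S\le F_0\le1$ and $F_0(0)=0$. The function $F_0$ has slopes $0$ and $K$, and $O(N^2)$ pieces.

To check superadditivity, let $y_1,y_2$ attain the maxima at $x_1,x_2$, where $x_1+x_2\le1$. If $y_1+y_2\le1$, use at $x_1+x_2$ the left end of the step containing $y_1+y_2$. Otherwise $F_0(x_1)+F_0(x_2)\le2-K(y_1+y_2-1)$, which is negative for large $K$ because $Y$ is finite; so this case does not occur.

Extend $F_0$ to $\mathbb R$ with slope $K$ on both sides. It remains superadditive because it is $K$-Lipschitz. This is immediate if an argument is negative. If both are nonnegative with sum above $1$, decrease them until their sum is $1$. Thus $F_0\in\mathcal F$.

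*One scale at a time.* Put $V_i=2^{i-1}/N^2$. Partition $[0,1]$ into the intervals
$$I_0=\{F_0<V_1\},\qquad I_i=\{V_i\le F_0<2V_i\}\quad(1\le i\le n),$$
where $1\in I_n$, so that $n=O(\ell)$. For $i=1,\dots,n$, apply Assertion 5 to $F_{i-1}$, $V_i$ and the closure of $I_i$. Call the results $F_i$ and $G_i$.

We check the parameters. Let $\theta\in[\varepsilon^2,\varepsilon]$, and let $P_i$ be the number of pieces of $F_i$. As long as $\log P_i\le\ell^2$, one application increases this logarithm by $O(\log\ell)$. Hence $\log P_i=O(\ell\log\ell)\le\ell^2$ throughout, if $\varepsilon_0$ is small. All hidden factors are thus at most $\ell^{C_0}$ for an absolute $C_0$.

Choose $\theta=\varepsilon\ell^{-C_0-2}$. We can then use $\omega=\varepsilon/\ell^2$ in every application. By induction,
$$F_i\le(1+\omega)^i(F_0+2\omega V_i)\quad\text{on }[0,\infty).$$
For small $\varepsilon_0$, this gives the hypothesis $V_i\le F_{i-1}\le4V_i$ on the closure of $I_i$. It also gives $F_n(1)\le1+\varepsilon/2$.

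*Superadditivity.* Put $\varphi=F_0$ on $I_0$, where $F_0$ has at most two pieces, and $\varphi=G_i$ on $I_i$. Then $F_0\le\varphi\le F_i$ on $I_i$. Let $x\in I_i$ and $y\in I_j$ with $j\le i$, and let $x+y\in I_t$, so that $t\ge i$.

1. If $t>i$, then $\varphi(x+y)\ge F_{t-1}(x+y)\ge F_i(x)+F_i(y)\ge\varphi(x)+\varphi(y)$.
2. If $t=i\ge1$, then $j<i$, since otherwise $F_0(x+y)\ge2V_i$. Hence $\varphi(x+y)\ge\varphi(x)+F_{i-1}(y)\ge\varphi(x)+\varphi(y)$.
3. If $t=0$, the superadditivity of $F_0$ applies.

The symmetrization of $(1-\gamma)x+\gamma\varphi(x)/(1+\varepsilon/2)$ has the stated numbers of pieces and slopes, and it is at least $(1-\varepsilon)f$ on $X$. Compactness completes the proof. ∎

To deduce the upper bound of Theorem 1, let $\Gamma=C_1\log^{C_1}(2k)\ge1$ bound the hidden factors of Assertion 6 for all $\varepsilon\ge1/k$.

If $r<2\Gamma$, use $\operatorname{err}(k,r)\le\operatorname{err}(k,1)=O(1/\sqrt k)$. Otherwise, put
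$$\varepsilon=2\Gamma/\sqrt{kr},\qquad r'=\lfloor r/(2\Gamma)\rfloor .$$
Then $\varepsilon\ge1/k$ and $r/(4\Gamma)\le r'\le1/\varepsilon$. If $\varepsilon>\varepsilon_0$, the trivial bound $\operatorname{err}\le1$ suffices. If not, Assertion 6 with $r'$ gives at most $\Gamma r'\le r$ slopes and at most $\Gamma/(r'\varepsilon^2)\le k$ pieces. ∎

## 3. LOWER BOUNDS

We construct a function that uses $4r$ well separated slopes, each on about $n^2$ short intervals. An approximation that lacks one of these slopes must break in half of the corresponding intervals. The argument is a quantitative relative of the interval lemma of [Gomory and Johnson, 1972].

Let $n\ge1$ be an integer, and put
$$R=4r,\qquad Q=10n,\qquad p=\frac1{Q+1},\qquad u=\frac1Q,\qquad \Delta=\frac1{320n^2R}.$$
Choose a rational $\tau>0$ with $4n\cdot100^R\tau<u-p$. We use an item of size $u$ and value $1/Q$. For $t=0,\dots,R$, we also use an item of size $a_t$ and value $d_t$, where
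$$a_t=p+100^t\tau,\qquad d_t=\frac{1-1/N_t}{Q},\qquad N_t=2n(1+t/R).$$
The numbers $\kappa_t=1/N_t-1/N_{t+1}$ decrease with $t$, and
$$d_{t+1}-d_t=\kappa_t/Q\in[4\Delta,16\Delta].\tag{8}$$
Let $W(x)$ be the largest value of a multiset of these items with total size at most $x$. At most $Q$ items fit in a roll, so $W\le1$ on $[0,1]$. Hence $f=W^*$ is an MDFF, and $f(u)=1/Q$.

***Assertion 7:*** Take $j\le4n$ items from $\{a_t,a_{t+1}\}$ whose total value is at least $(j-1)/Q$, and let $y$ be their total size. Then $f(y)$ equals their total value.

**Proof:** We have $y<jp+(u-p)<(j+1)p<1/2$, so $f(y)=W(y)$ and at most $j$ items fit in $y$. Fewer than $j$ items have value at most $(j-1)/Q$.

A multiset of exactly $j$ items that fits in $y$ cannot contain $u$. The points $(a_i,d_i)$ form an increasing concave chain, so they all lie on or below the line through the points with indices $t$ and $t+1$. Summing this inequality over the multiset proves the assertion. ∎

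For an MDFF $g$ and $0\le t<R$, put
$$D_t=g(a_{t+1})-g(a_t),\qquad \gamma_t=g(na_t+na_{t+1})-ng(a_t)-ng(a_{t+1}).$$
Call $t$ *rigid* if $\Delta\le D_t\le17\Delta$ and $\gamma_t\le n\Delta/8$.

***Assertion 8:*** If $g\in\mathcal M(k,r)$ has at least $2r$ rigid indices, then $k>rn^2/2$.

**Proof:** The ranges
$$\Big[\frac{\Delta/2}{a_{t+1}-a_t},\ \frac{18\Delta}{a_{t+1}-a_t}\Big]$$
are pairwise disjoint. Hence at least $r$ rigid indices have a range containing no slope of $g$. Fix such a $t$, write $a=a_t$ and $b=a_{t+1}$, and put
$$e(i,j)=g(ia+jb)-ig(a)-jg(b)\qquad(0\le i,j\le n).$$
By superadditivity, $e$ is nondecreasing in both arguments, so $0\le e\le\gamma_t$. Telescoping gives
$$\sum_{0\le i,j<n}\Big([e(i+1,j)-e(i,j)]+[e(i,j+1)-e(i,j)]\Big)\le2n\gamma_t\le n^2\Delta/4 .$$
Thus at least $n^2/2$ summands are at most $\Delta/2$. For each of them, the increase of $g$ across
$$[\,(i+1)a+jb,\ \ ia+(j+1)b\,]$$
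differs from $D_t$ by at most $\Delta/2$. The difference quotient lies in the excluded range, so the ends of this interval belong to different pieces.

With $m=i+j+1$, the interval is $[ma+j(b-a),\,ma+(j+1)(b-a)]$. It is contained in $[ma_t,ma_{t+1}]\subset(mp,(m+1)p)$. Hence the intervals for different $(t,i,j)$ have disjoint interiors, and $k-1\ge rn^2/2$. ∎

**Proof of the lower bound of Theorem 1:** Take $n=\lceil\sqrt{2k/r}\,\rceil\le3\sqrt{k/r}$. Suppose that $g\in\mathcal M(k,r)$ and $g\ge(1-\varepsilon)f$. By symmetry, $g\le f+\varepsilon$.

Assertion 7 applies to $a_t$, to $na_t$ and to $na_t+na_{t+1}$. Together with $ng(a_t)\le g(na_t)$, it gives
$$|g(a_t)-d_t|\le\varepsilon/n,\qquad\gamma_t\le3\varepsilon .$$
If $\varepsilon\le n\Delta/24$, then all indices are rigid by (8), which contradicts Assertion 8. Hence $\varepsilon>n\Delta/24=1/(30720\,nr)\ge c/\sqrt{kr}$. ∎

**Proof of Theorem 2:** Let $n$ be the least multiple of $R$ with $n\ge\sqrt{2k/r}$. The numbers $N_t$ are now integers. Let the demands of $E$ be the sum of the following $3R+3$ patterns:

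- $Q$ copies of $u$;
- for $0\le t\le R$, the item $1-N_ta_t$ with $N_t$ copies of $a_t$;
- for $0\le t\le R$, the item $1-N_ta_t$ with $N_t-1$ copies of $u$;
- for $0\le t<R$, the item $1-na_t-na_{t+1}$ with $n$ copies each of $a_t$ and $a_{t+1}$.

The third kind is feasible because $(N_t-1)u\le N_tp$. By Assertion 7 and symmetry, every pattern has $f$-value $1$. Therefore $z(E)=3R+3\le15r$.

Let $g\in\mathcal M(k,r)$. The *slack* of a pattern is $1$ minus its $g$-value. The slacks are nonnegative and sum to $s=z(E)-z_g(E)$. The slacks of the fourth kind are the numbers $\gamma_t$. Call those of the second and third kinds $\alpha_t$ and $\beta_t$. Then
$$g(a_t)=(1-1/N_t)\,g(u)+(\beta_t-\alpha_t)/N_t.\tag{9}$$

Suppose that $s\le Rn\Delta/32=1/(10240\,n)$. The first pattern gives $1/(2Q)\le g(u)\le1/Q$, so $\kappa_tg(u)\in[2\Delta,16\Delta]$ by (8). The numbers
$$\alpha_t+\beta_t+\alpha_{t+1}+\beta_{t+1}+\gamma_t\qquad(0\le t<R)$$
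sum to at most $2s$. At least $R/2=2r$ of them are therefore at most $n\Delta/8$. For these indices, (9) gives $|D_t-\kappa_tg(u)|\le\Delta$, so they are rigid. This contradicts Assertion 8. Since $n\le\sqrt{2k/r}+4r$, we conclude that
$$\frac{s}{z(E)}>\frac1{153600\,nr}\ge\frac{c}{\sqrt{kr}+r^2}.$$

For the second bound we use another instance. Put $v=1/(4k)$ and $y_j=(j+\frac12)v$ for $0\le j<2k$. The demands are the sum of one pattern with $4k$ copies of $v$ and, for each $j$, one pattern with the item $1-y_j$ and $j$ copies of $v$. The items $1-y_j$ exceed $1/2$, so the values $v$ for the small item and $1-jv$ for the large ones are dual feasible. Hence $z(E)=2k+1$.

At least $k$ of the $2k$ intervals $[jv,(j+1)v]$ lie within a single piece of $g$. For each of these, $g(y_j)\ge(j+\frac12)g(v)$, and the corresponding pattern has slack at least $g(v)/2$. Since $g(v)\le1/(4k)$, the total slack is at least
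$$1-4k\,g(v)+k\,g(v)/2\ge1/8 .$$
Dividing by $2k+1\le3k$ gives the bound $1/(24k)$. ∎

## 4. COMPARISON WITH THE RESULTS OF THE LITERATURE

- The functions $f_{FS,1}$, $f_{CCM,1}$, $f_{VB,2}$, $f_{LL,2}$ and $f_{DG,1}$ listed in [Rietz *et al.*, 2011] are staircases, and the function of [Burdett and Johnson, 1977] has at most two slopes. By Theorem 2, for each $k$ a single instance has relative gap $\Omega(1/\sqrt k)$ against all their maximal members with at most $k$ pieces.

- The family introduced in [Rietz *et al.*, 2011] takes values that are multiples of $1/(\alpha\beta)$ or equal to $1/2$. Hence no rule for choosing its parameters can guarantee the ratio $1-\varepsilon$ with $\alpha\beta=o(\varepsilon^{-2})$, even together with the material bound.

- Earlier worst-case analyses concern specific families, such as the asymptotic ratio $3/4$ of [Fekete and Schepers, 2001] and the study in [Rietz *et al.*, 2012]. Theorems 1–3 concern all maximal functions of a given size.

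- Two-slope extreme functions approximate all continuous minimal functions of the one-row group problem [Basu *et al.*, 2017b]. An analogous result for continuous restricted maximal DFFs on $\mathbb R$ is given in [Köppe and Wang, 2018]. These are the closest approximation theorems known to us. They concern uniform error and extremality, not the optimal number of pieces. For MDFFs on $[0,1]$ and relative error, Theorem 1 shows that restricting to two slopes essentially squares the number of pieces needed in the worst case.

- Functions with arbitrarily many slopes were constructed in [Basu *et al.*, 2017a] and [Köppe and Wang, 2017]. Theorem 1 quantifies their benefit: up to logarithms, $r$ slopes divide the required number of pieces by $r$.

- Geometric rounding of the coefficients of valid inequalities, as in [Faenza and Sanità, 2015], leaves a number of distinct values that is nearly linear in $1/\varepsilon$. It does not preserve superadditivity. The quadratic number of steps in Theorem 3 comes from the requirement of maximality.

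## 5. CONCLUSIONS

Up to logarithmic factors, approximating every DFF within relative error $\varepsilon$ by maximal functions requires the product of the numbers of pieces and slopes to be $\varepsilon^{-2}$, and every split of this product with $r\le k$ suffices. Staircases lie at one end of this range, where the order is exact. For the gap to the cutting stock bound, our estimates do not match when $k^{1/3}\ll r\ll k$. We have not optimized the logarithmic factors or studied the running time of the construction, and we do not claim that the resulting functions are extreme.
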